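# Spare Vehicles, Capacity, and the Limits of Partitioning in Dynamic Vehicle Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $m$-vehicle Dynamic Traveling Repairman Problem ($m$-DTRP), vehicles of bounded speed serve demands that arrive at random times and places. In a bounded environment the system can be stabilized whenever the offered on-site load $a$ is below $m$, and the standard design gives each vehicle its own territory. We show how both conclusions change when some demands lie far away. We assume Poisson arrivals and on-site service times of finite variance.

First, we determine the capacity of the fleet for every demand density $f$ on the plane. There is a number $k^*(f)\in\{0,1,\dots,\infty\}$, depending on $f$ alone, such that a finite mean system time is attainable if $a<m-k^*(f)$ and unattainable if $a>m-k^*(f)$. Second, we compute $k^*$ for densities that decay like $\|x\|^{-2-\alpha}$. It jumps at $\alpha=2,\ (\sqrt{57}-5)/2,\dots$, and these thresholds decrease geometrically to $1$. Third, we show that a stable partitioning policy exists only if $f$ has a finite second moment, however large the fleet. On a disc of radius $D$, at any fixed load factor below $1-1/m$, there are densities for which every partitioning policy loses a factor of order at least $D^{2/5}$. Above $1-1/m$, partitioning is within a constant factor of optimal, and the constant depends on the geometry only through the radius of a core region.

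## I. INTRODUCTION

A fleet that answers calls over a large region faces a basic conflict. Most calls come from a small area and a few come from far away, and a vehicle sent to a distant call is missing where it is needed most. The usual model for such systems is the $m$-vehicle Dynamic Traveling Repairman Problem [2]–[4], in which vehicles travel to randomly arriving demands and serve them on site. The goal is to minimize the mean time that a demand spends in the system.

The theory of this model concerns bounded environments and two extreme loads; see [5] for a survey and [6] for a recent extension. A central finding of Bertsimas and van Ryzin is that geometry affects delay but not stability: every load factor below one can be sustained. Pavone, Frazzoli and Bullo [1] observed that the preferred policies in light and in heavy load have the same form. They split the environment into territories and assign one vehicle to each. On that basis they reduced the design of distributed multi-vehicle policies to a partitioning problem and a single-vehicle problem.

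This leaves open whether partitioning is adequate between the two extremes, and what a good policy looks like if it is not. We answer these questions with bounds that are uniform in the size of the environment, and that remain valid on the whole plane.

Our contribution has three parts. First, we give a recursion over the number of vehicles that determines the optimal system time up to a constant factor, for every density and every non-integer offered load. The constant depends on the fleet, the arrival rate, the service time distribution and the radius of a core region, but not otherwise on the geometry. It follows that geometry reduces capacity by a whole number of vehicles, which does not depend on the fleet size, the speed or the service times. Second, we solve the recursion for power-law tails. Third, we show that partitioning policies cannot obtain any of the stability gain that spare vehicles offer. In bounded environments with a fixed core radius, the load factor $1-1/m$ separates bounded from unbounded loss.

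The closest earlier results concern queues without travel. In a first-come, first-served (FCFS) multi-server queue, each spare server weakens the moment condition for a finite mean delay [7], [8], and long delays arise when several servers are blocked at once [9]. The threshold $1-1/m$ appears in [10], and static assignment by job size can be arbitrarily worse than dynamic assignment [11]. The idea of counting spare servers comes from that literature. There, the discipline is fixed and the job sizes are given. Here, the policy creates the long jobs by choosing when to travel and what to batch, and our lower bound covers all policies. Covering for an absent vehicle is an old idea in emergency services [12], and a load-dependent reversal between zoning and pooling is reported in [13] for a spatial model with lost demands. We know of no earlier characterization of stability for the $m$-DTRP in an unbounded environment.

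Section II lists the tools we use. Section III formulates the problem and states the main theorems. Section IV proves the lower bound, and Section V presents a policy that attains it. Section VI treats power-law tails, Section VII treats partitioning policies, and Section VIII concludes.

## II. PRELIMINARIES

### A. The Mecke Formula

If $\Pi$ is a Poisson process with intensity measure $\mu$ and $F\ge0$ is measurable, then [14]
$$\mathbb E\sum_{z\in\Pi}F(z,\Pi)=\int \mathbb E\,F(z,\Pi\cup\{z\})\,\mu(dz).$$

### B. Random Walks and Renewals

Consider a random walk from $0$ with i.i.d. steps of mean $-\delta<0$ and variance $V$. Its expected maximum is at most $V/(2\delta)$ [15]. Similarly, if $A$ counts a Poisson process of rate $\nu$ and $b\nu<c$, then
$$\sup_{u\ge0}\ \mathbb E\sup_{0\le z\le u}\big(bA[z,u]-c(u-z)\big)<\infty, \tag{1}$$
since the inner supremum is the workload of a stable M/D/1 queue. A renewal process with gaps distributed as $s$ has on average at most $u/\mathbb Es+\mathbb Es^2/(\mathbb Es)^2$ renewals in $[0,u]$ [16].

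### C. Short Tours

Any $b$ points in a disc of radius $r$ lie on a closed tour through the center of length at most $Cr\sqrt b$, with $C$ absolute [17].

## III. PROBLEM FORMULATION AND MAIN RESULTS

### A. Problem Formulation

Let $\mathcal Q\subseteq\mathbb R^2$ be a closed convex set that contains the origin. It need not be bounded. Demands arrive as a Poisson process of rate $\lambda$, at i.i.d. locations with density $f$ on $\mathcal Q$. We write $X$ for a generic location. There are $m$ vehicles of speed at most $v$.

On-site service times are i.i.d. and independent of the arrivals, with mean $\bar s>0$ and finite variance. They are not known in advance, and a service is not interrupted. The *offered load* is $a=\lambda\bar s$ and the *load factor* is $\varrho=a/m$. We assume $\varrho<1$, which is necessary for stability.

A policy is any causal rule, possibly randomized and centralized. The system starts empty, with the vehicles at the origin. Let $N(u)$ be the number of demands present at time $u$. We use the time-averaged form of the mean system time given by Little's law,
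$$\bar T_\pi=\limsup_{\tau\to\infty}\frac1{\lambda\tau}\int_0^\tau\mathbb E N(u)\,du ,$$
and call $\pi$ *stable* if $\bar T_\pi<\infty$. Let $\bar T^*$ be the infimum of $\bar T_\pi$ over all policies.

A *partitioning policy* splits $\mathcal Q$ into $m$ measurable territories, and each vehicle serves exactly the demands of its own territory. This includes the policies of [1, Def. 3.4]. Let $\bar T_{\rm part}$ be the infimum over all partitioning policies.

In the proofs we choose the time unit so that $\lambda=1$. Then $\bar s=a$, and $\bar T_\pi$ is the mean backlog. The letters $c$ and $C$ denote positive constants that may change from line to line.

### B. The Dispatch Problem

For $j\ge0$ let $A_j=\{x:2^j<\|x\|\le2^{j+1}\}$ and $w_j=\mathbb P[X\in A_j]$. The building block of our bounds is a problem without vehicles, related to aggregation problems with delay [18].

*Definition 3.1:* Demands arrive in $A_j$ as a Poisson process with spatial intensity $g$ and total rate $w$. A *trip* is a set of demands that lie on a path of length at most $2^j$. A *dispatch rule* may at any instant remove a trip at price $p$, or discard a demand at price $t$. Each demand present costs $1$ per unit time. Rules are causal and may use auxiliary randomness.

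Let $c_j(p,t)$ be the infimum over rules of the upper limit of the expected cost per unit time. The value $t=\infty$ forbids discards. Unless stated otherwise, $g=f$ on $A_j$ and $w=w_j$.

The function $c_j$ is nondecreasing in both arguments. Multiplying either argument by $\theta\ge1$ multiplies $c_j$ by at most $\theta$. Since a single demand is a trip, $c_j(p,t)=c_j(p,\infty)$ for $t\ge p$.

*Lemma 3.2 (Cost of dispatching):* Let $y=wp$.

(i) $e^{-2}\min\{wt,y,1\}\le c_j(p,t)\le\min\{wt,\,y,\,12y^{2/3}\}$.

(ii) If $g\le\Lambda w4^{-j}$ with $\Lambda\ge1$, then $c_j(p,t)\ge\frac12e^{-2\pi\Lambda}\min\{wt,y,y^{2/3}\}$.

*Proof:* Discarding each demand on arrival costs $wt$, and removing each on arrival costs $y$. For $y\ge1$, let $b=\lceil y^{1/3}\rceil$ and cut the square $[-2^{j+1},2^{j+1}]^2$ into $b$ equal horizontal strips. When a strip holds $b$ demands, visit them from left to right. This path has length at most $8\cdot2^j$, so eight trips remove them. The cost is at most $b^2+8y/b\le12y^{2/3}$.

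For the lower bounds, fix $\theta\le t$ and $\delta>0$. Call a demand *isolated* if no other demand arrives within time $\theta$ and distance $\delta$ of it. Call it *quick* if a trip removes it less than $\theta$ after its arrival. A demand that is not quick costs at least $\theta$. Quick isolated demands in one trip are more than $\delta$ apart, so a trip contains at most $1+2^j/\delta$ of them. Hence
$$c_j(p,t)\ge w\,\mathbb P[\text{isolated}]\,\min\Big\{\theta,\frac{p}{1+2^j/\delta}\Big\}.$$
Taking $\delta=\infty$ and $\theta=\min\{t,p,1/w\}$ gives (i).

For (ii), let $q=\min\{wt,y^{2/3}\}$. If $q\le1$, use (i). Otherwise take $\theta=q/w$ and $\delta=2^j/\sqrt q$. Then $\mathbb P[\text{isolated}]\ge e^{-2\pi\Lambda}$ and $y/(1+\sqrt q)\ge q/2$. ∎

### C. Main Results

Define functions that depend only on $f$ by
$$G_0(t)=1+t,\qquad G_k(t)=1+\sum_{j\ge0}c_j\big(2^jG_{k-1}(2^j),\,t\big), \tag{2}$$
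and put $\Psi_k(t)=tG_k(t)$.

Informally, $G_0(t)$ is the backlog that builds up in time $t$ when there are too few vehicles to keep up, and $G_k(t)$ is the backlog with $k$ more vehicles. A trip to $A_j$ takes away a vehicle for a time of order $2^j$, so its price is $\Psi_{k-1}(2^j)$.

From the properties of $c_j$ and induction on $k$, we have $1\le G_{k+1}(t)\le G_k(t)\le1+t$. Also, $G_k$ is nondecreasing, $G_k(\infty)=\lim_{t\to\infty}G_k(t)$, and
$$\Psi_k(\theta t)\le\theta^2\Psi_k(t)\qquad(\theta\ge1). \tag{3}$$
The *reserve* of $f$ is
$$k^*(f)=\min\big\{k\ge0:\ \mathbb E\big[\|X\|\,G_k(\|X\|)\big]<\infty\big\},$$
with $\min\emptyset=\infty$. In particular, $k^*(f)=0$ if and only if $\mathbb E\|X\|^2<\infty$.

*Theorem 3.3 (Capacity):* For every density $f$, a stable policy exists if $a<m-k^*(f)$, and no stable policy exists if $a>m-k^*(f)$.

*Theorem 3.4 (Optimal system time):* There is $\eta>0$, depending only on $m,\lambda,v,\bar s$, with the following property. Call $r\ge1$ a *core radius* of $f$ if $\mathbb E[\|X\|;\|X\|>r]\le\eta$. If $f$ has core radius $r$, then
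$$C^{-1}\,G_{\lfloor m-a\rfloor+1}(\infty)\ \le\ \bar T^*\ \le\ C\,G_{\lceil m-a\rceil}(\infty), \tag{4}$$
where $C$ depends only on $m,\lambda,v,r$ and the service time distribution.

The two indices in (4) agree unless $a$ is an integer. Theorem 3.4 is proved in Sections IV and V.

*Proof of Theorem 3.3:* Suppose $\mathbb E\|X\|<\infty$, so that a core radius exists. By Lemma 3.2(i), $G_{k+1}(\infty)<\infty$ if and only if $\sum_jw_j\Psi_k(2^j)<\infty$, that is, if and only if $k\ge k^*$. The claim now follows from (4).

Suppose $\mathbb E\|X\|=\infty$, so that $k^*=\infty$. A demand waits at least until the nearest vehicle can reach it. Hence for every $M$,
$$v\bar T^*\ge\inf_P\mathbb E\min\{\operatorname{dist}(X,P),M\},$$
where $P$ ranges over sets of $m$ points. Take near-minimizers as $M\to\infty$, and pass to a subsequence along which each point converges or tends to infinity. By Fatou's lemma the right side diverges. ∎

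## IV. A LOWER BOUND FOR ALL POLICIES

### A. From Policies to Dispatch Rules

Cut the time axis of each vehicle into consecutive *windows*. A window that starts with the vehicle at distance $R$ from the origin has *radius* $R$ and lasts $\max\{R,1\}/(4v)$.

Suppose the vehicle is in $A_j$, $j\ge1$, at some time in the window. Then $R\ge1$, and its distance from the origin stays between $3R/4$ and $5R/4$. Therefore
$$\tfrac45\,2^j\le R\le\tfrac83\,2^j. \tag{5}$$
The window lasts at most $2^j/v$, so the demands of $A_j$ completed in it form a trip. A window meets at most two such annuli.

Every policy thus *induces* a dispatch rule for $A_j$. Simulate the policy, using auxiliary randomness for everything except the arrivals in $A_j$. At the end of each window, remove as one trip the demands of $A_j$ completed in it. Each demand stays at most $2^j/v$ longer than it does in the real system.

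### B. The Cost of Absent Vehicles

*Lemma 4.1:* Let $n_0$ be an integer with $0\le n_0<a$, and let $k\ge0$ and $t>0$. Consider any policy and any stopping time, relabelled as time $0$, at which at most $n_0+k$ vehicles are within distance $2vt$ of the origin. Then, conditionally on the past,
$$\Psi_k(t)\le C_k\Big(t+\mathbb E\int_0^tN(u)\,du\Big). \tag{6}$$
The constant $C_k$ depends on $f$ only through an upper bound on $\mathbb E\|X\|$.

*Proof:* Let $k=0$. During $[0,t]$, at most $n_0$ vehicles can enter the disc of radius $vt$. By Section II-B, each completes on average at most $u/a+C$ services by time $u$. Demands arrive in that disc at rate at least $1-\mathbb E\|X\|/(vt)$. So $\mathbb EN(u)\ge(1-n_0/a)u-C$ for $u\le t$, and (6) follows.

Let $k\ge1$, and form the windows starting from time $0$. Call a window *priced* if it starts by time $t/2$ and its radius satisfies $1\le R\le vt$. Its length is $t'=R/(4v)$, and it ends before time $t$.

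At the start of a priced window, its vehicle and all vehicles within distance $R/2=2vt'$ of the origin were within distance $2vt$ at time $0$. Its own vehicle is not within distance $2vt'$. Hence at most $n_0+k-1$ vehicles are, and the induction hypothesis applies to the window. The windows of one vehicle are disjoint, so
$$\mathbb E\sum_{\text{priced}}\Psi_{k-1}(t')\le mC_{k-1}\Big(t+\mathbb E\int_0^tN\Big). \tag{7}$$

Let $p_j=\Psi_{k-1}(2^j)$, and fix $j\ge1$ with $2^{j+1}\le vt/2$. Apply the induced rule to the demands of $A_j$ that arrive after time $0$. Let $B_j(u)$ be its backlog, and let $M_j$ be its number of trips by time $t/2$.

For $u\le t/2$, we obtain a long-run rule by running this rule until time $u$, discarding what remains, and restarting with an independent copy. Therefore
$$u\,c_j(p_j,t)\le\mathbb E\Big[\int_0^{t/2}B_j+p_jM_j+tB_j(u)\Big].$$
Integrating over $u\in[t/4,t/2]$ gives
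$$t\,c_j(p_j,t)\le C\,\mathbb E\Big[\int_0^{t/2}B_j+p_jM_j\Big].$$

Now sum over these $j$. The backlog terms add up to at most $\mathbb E\int_0^tN+t\,\mathbb E\|X\|/v$. By (5), each trip comes from a priced window with $2^j\le5vt'$, so $p_j\le C\Psi_{k-1}(t')$ by (3). Each window yields at most two trips, so (7) bounds the trip terms.

The remaining annuli contribute a constant to $G_k(t)$. Indeed, $c_0(p_0,t)\le2$, and $c_j(p_j,t)\le w_jt\le4w_j2^j/v$ when $2^{j+1}>vt/2$. ∎

*Proof of the lower bound in Theorem 3.4:* Take $n_0=\lceil a\rceil-1$ and $k=m-n_0=\lfloor m-a\rfloor+1$. The condition on the vehicles then always holds, and $\mathbb E\|X\|\le r+\eta$. Applying (6) to consecutive intervals of length $t$ gives $G_k(t)\le C(1+\bar T_\pi)$ for every $t$. Since $\bar T_\pi\ge a$, letting $t\to\infty$ proves the bound. ∎

## V. THE NESTED RELIEF POLICY

The policy uses $n=\lfloor a\rfloor+1$ vehicles for the demands near the origin. Vehicle $1$ is one of these *core vehicles*. The others, numbered $2,\dots,K$ with $K=\lceil m-a\rceil$, are spares. Vehicle $K$ is responsible for all distant demands. While it is away, vehicles $1,\dots,K-1$ relieve it, using a schedule of the same kind tuned to the length of its absence.

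Set
$$\sigma=1-\frac an,\qquad s'=a\Big(1+\frac\sigma4\Big),\qquad \kappa=\max\Big\{1,\frac4\sigma\Big(\frac7v+s'\Big)\Big\},\qquad \ell_j=\kappa2^j,$$
and take $\eta\le1/(96\kappa)$. Let $j_0$ be the least integer with $2^{j_0}\ge r$. Demands in the annuli $j\ge j_0$ are *outer* demands, and the rest are *core* demands. A trip in $A_j$ has *slot length* $\ell_j$. By the choice of $r$,
$$\sum_{j\ge j_0}4w_j\ell_j\le\frac1{24}. \tag{8}$$

### A. Releasing Trips

A near-optimal dispatch rule may remove many trips at once. The next lemma spreads them out.

*Lemma 5.1 (Release process):* Let $k\ge1$ and $1\le t\le\infty$, with $G_k(t)<\infty$. The outer demands can be causally released in trips, or discarded, so that the following hold.

(a) A trip in $A_j$ has at most $2^j$ demands. Trips in $A_j$ are released only at the points of a Poisson *clock* of rate at most $4w_j$, at most one per point. The clocks are independent. Each is either the arrival process of its annulus or independent of all arrivals.

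(b) Let $Y(u)$ count the outer demands that have arrived and have been neither released nor discarded. Adding a point to a clock cannot increase $Y$.

(c) For all $\tau>0$,
$$\mathbb E\Big[\int_0^\tau Y+\sum_{\text{trips released by }\tau}\Psi_{k-1}(\ell)+t\cdot\#\{\text{discards by }\tau\}\Big]\le C\tau G_k(t),$$
where $\ell$ is the slot length of the trip. There are no discards if $t=\infty$.*Proof:* Write $p_j=\Psi_{k-1}(2^j)$ and $c_j=c_j(p_j,t)$. By (3), $\Psi_{k-1}(\ell_j)\le\kappa^2p_j$, so we may price trips at $p_j$.

If $c_j<e^{-2}$, Lemma 3.2(i) gives $w_j\min\{p_j,t\}\le e^2c_j$. Release each demand alone on arrival if $p_j\le t$, and discard it on arrival otherwise. The arrivals serve as the clock, and this annulus contributes nothing to $Y$.

Now let $c_j\ge e^{-2}$. Choose a rule and a time $H$ such that its expected cost on $[0,z]$ is at most $3c_jz$ for all $z\ge H$. Start it after a fictitious history whose length is uniform on $[0,H]$. Its expected cost over the next $\tau$ units of time is then at most $6c_j\tau$, for every $\tau$.

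Drop the fictitious demands from its trips, and split each trip into parts of at most $2^j$ demands. Since $p_j\le2\cdot4^j$, splitting adds at most $2w_j2^j\tau$ to the cost. By (8), these terms add up to $O(\tau)$.

Put the resulting trips in a queue. At each point of an independent clock of rate $4w_j$, release the queued trip that contains the oldest demand. This is a fixed priority order on the trips. Adding a clock point therefore leaves a subset of the original queue at all times, which proves (b).

Let $B_j$ count the real demands that the rule has not yet removed or discarded, and let $Y_j$ be $B_j$ plus the number of queued demands. Consider a demand that arrives at time $u$. While it is queued, each clock point releases either this demand or an older one. Its expected time in the queue is thus at most $(Y_j(u^-)+1)/(4w_j)$. Summing over arrivals,
$$\mathbb E\int_0^\tau(Y_j-B_j)\le\frac14\,\mathbb E\int_0^\tau(Y_j+1).$$
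Hence $\mathbb E\int_0^\tau Y_j\le\frac43\mathbb E\int_0^\tau B_j+\tau/3\le Cc_j\tau$, where we used $c_j\ge e^{-2}$. Summing over $j$ gives (c). ∎

### B. The Relief Schedule

A *schedule* gives each vehicle disjoint time slots, and a slot of length $\ell_j$ carries one trip in $A_j$. A demand is *cleared* at the end of the first slot that carries it. The schedule $S_0(t)$ has no slots. For $k\ge1$, Algorithm 1 defines $S_k(t)$. It serves work in gated rounds, as the Divide & Conquer policy of [1] does.

---

**Algorithm 1: Relief Schedule $S_k(t)$**

**Assumes:** vehicles $1,\dots,k$, and the outer demands that arrive after the call.

1. Start the release process of Lemma 5.1 for $(k,t)$. Let the list be empty.
2. **for** epochs $e=1,2,\dots$ **do** steps 3–6.
3. Let $t_e$ be $1$ plus the total slot length of the list. Draw an independent $U_e$ with $\mathbb P[U_e>z]=z^{-3}$ for $z\ge1$. The epoch lasts $d_e=U_et_e$.
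4. Give vehicle $k$ the listed trips in consecutive slots, shortest first.
5. Run a fresh copy of $S_{k-1}(t_e)$ on the demands that arrive during the epoch. Omit each of its slots that would end after the epoch.
6. When the epoch ends, stop the copy. Replace the list by the trips that step 1 released during the epoch.

---

The release process and the copy ignore each other. A demand may be carried by several slots, and it is visited only in the first. Omitting slots in step 5 does not change which demands are cleared during the epoch, so we may analyze the copy as if it ran forever.

### C. Analysis of the Relief Schedule

Let $N_k(u)$ count the uncleared demands under $S_k(t)$. At every time some copy of $S_0$ is running, and we let $\xi(u)$ be the time since it began.

*Lemma 5.2:* For $k\ge0$, $1\le t\le\infty$ with $G_k(t)<\infty$, and $\tau\ge1$,
$$\mathbb E\int_0^\tau\big(N_k(u)+\xi(u)\big)\,du\le C_k\,G_k(t)\Big(\tau+\frac{\tau^2}t\Big).$$

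*Proof:* For $k=0$ the left side is at most $\tau^2$, which suffices. Let $k\ge1$, and write $G=G_{k-1}$ and $\Psi=\Psi_{k-1}$. Let $u_e$ be the start of epoch $e$. All sums over $e$ are restricted to $u_e<\tau$, so they have at most $2\tau$ terms.

We have $\mathbb EU_e=3/2$ and $\mathbb EU_e^2=3$. The hazard rate of $d_e$ is $3/z$ for $z\ge t_e$. Hence, for any nonnegative process $F$ that is independent of $U_e$ given the past,
$$\mathbb E[d_eF(d_e)]\le3\,\mathbb E\int_0^{d_e}F(z)\,dz. \tag{9}$$

*Step 1: epoch lengths.* We show that
$$\Sigma:=\mathbb E\sum_e\Psi(t_e)\le C\tau G_k(t). \tag{10}$$
By (3), considering $\ell\le z$ and $\ell>z$ separately,
$$\Psi(z+\ell)-\Psi(z)\le3\ell G(z)+4\Psi(\ell).$$
Let $z_e$ be $1$ plus the total slot length released in epoch $e$ before time $\tau$, and let $\Sigma'=\mathbb E\sum_e\Psi(z_e)$. Since $\Psi(1)\le2$, we have $\Sigma\le2+\Sigma'$.

Apply the inequality at each release. Releases occur only at clock points, so by (8) the terms $\ell G(z)$ of epoch $e$ have expected sum at most $\frac1{24}\mathbb E[d_eG(z_e)]$. Moreover, $d_eG(z_e)\le\Psi(d_e)+\Psi(z_e)$ and $\mathbb E\Psi(d_e)\le3\,\mathbb E\Psi(t_e)$. Therefore
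$$\Sigma'\le4\tau+\tfrac18(3\Sigma+\Sigma')+4\,\mathbb E\sum_{\text{trips released by }\tau}\Psi(\ell).$$
Rearranging and using Lemma 5.1(c) gives (10). To justify the rearrangement, first replace $G$ by $\min\{G,M\}$, which makes $\Sigma'$ finite, and then let $M\to\infty$.

*Step 2: the copies.* By induction, the copy in epoch $e$ has expected cost at most $C\Psi(t_e)$, given the past. This accounts for $\xi$, and for the time that any demand spends uncleared in its epoch of arrival. Let $L_e$ count the demands that the copy leaves uncleared at the end of the epoch. By (9), the conditional mean of $d_eL_e$ is also at most $C\Psi(t_e)$.

*Step 3: demands released in their epoch of arrival.* Let $Z_{e,j}$ be the sum of $\ell_i$ over the clock points in epoch $e$ of all annuli $i\le j$. A trip in $A_j$ released in epoch $e$ is cleared within time $Z_{e,j}$ after $u_{e+1}$, because the list is served shortest first. So the demands that arrive and are released in epoch $e$ wait after $u_{e+1}$ for a total time of at most
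$$d_eL_e+\sum_j\ \sum_{\text{arrivals in }A_j\text{ in epoch }e}(Z_{e,j}-d_e)_+ .$$

Condition on the past and on $d_e$. By (8), $Z_{e,j}$ has mean at most $d_e/24$ and variance at most $d_e\ell_j/24$. The inequality $(z-b)_+\le z^2/(4b)$, applied to the centered variable, gives $\mathbb E(Z_{e,j}-d_e)_+\le\ell_j$.

An added demand in $A_j$ increases $Z_{e,j}$ by at most $\ell_j$. By the Mecke formula, the double sum has mean at most $\sum_j2w_j\ell_jd_e\le d_e$. Since $t_e\le\Psi(t_e)$, Steps 2 and 3 together contribute at most $C\Sigma$.

*Step 4: demands released in a later epoch.* Let $Z_e$ be the sum of the slot lengths over all clock points in epoch $e$. At most $Y(u_e)$ demands arrive before epoch $e$ and are released in it. Each is cleared within time $d_e+Z_e$ after its release. The conditional mean of this time is at most $2t_e$, so these demands contribute at most $2\,\mathbb E\sum_eY(u_e)t_e$.

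We have $Y(u_1)=0$ and $t_e\le1+Z_{e-1}$. Condition on the past at $u_{e-1}$ and on $d_{e-1}$. The Mecke formula, Lemma 5.1(b) and (8) give
$$\mathbb E[Y(u_e)Z_{e-1}]\le\frac{d_{e-1}}{24}\,\mathbb EY(u_e).$$
Since $d_{e-1}\ge1$, we obtain
$$\mathbb E\sum_eY(u_e)t_e\le2\,\mathbb E\sum_{e\ge2}Y(u_e)d_{e-1}\le6\,\mathbb E\int_0^\tau Y.$$
The last inequality is (9) applied to $Y\cdot\mathbf 1_{[0,\tau)}$.

*Step 5: the remaining time.* Time before release or discard contributes $\mathbb E\int_0^\tau Y$. Each discarded demand contributes at most $\tau$. Lemma 5.1(c) bounds these terms, and that of Step 4, by $CG_k(t)(\tau+\tau^2/t)$. ∎

### D. Core Demands and Random Service Times

*Lemma 5.3:* Suppose a causal plan depends only on the arrivals and on auxiliary randomness, and is feasible when every service takes a fixed time $\hat s>a$. Then some policy has a mean system time that exceeds that of the plan by at most $\operatorname{Var}(s)/(2(\hat s-a))$.

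*Proof:* Each vehicle performs its planned actions in order, each as early as possible but not before its planned time. Its lateness after its $i$th service satisfies $\Delta_i\le(\Delta_{i-1}+s_i-\hat s)_+$. The service times are independent of the plan, so Section II-B bounds the mean lateness of each demand. ∎

*Proof of the upper bound in Theorem 3.4:* Assume $G_K(\infty)<\infty$. By Lemma 5.3, we may let every service take time $s'$.

Assign each core demand to a uniformly random core vehicle. Each such vehicle groups $b$ consecutive demands into a job, which is a closed tour from the origin, and it serves its jobs FCFS. By Section II-C, we can choose $b$, depending on $r$, so that every job fits in time $h=b(s'+n\sigma/4)$. Pad each job to that length. The resulting load on a core vehicle is at most $h/(bn)\le1-\sigma/2$.

Serve the outer demands by $S_K(\infty)$. Spares start their trips from the origin and return there. When a slot of vehicle $1$ begins, it finishes any service in progress, makes the trip, and returns to the point where it left its job. A trip in $A_j$ takes at most $2^j(7/v+s')\le\sigma\ell_j/4$, so all slots are feasible.

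Vehicle $1$ leaves within time $s'$ of the start of a slot, and its current slot began at most $\xi(u)$ ago. Its time on trips during $[z,u]$ is therefore at most $\frac\sigma4(u-z)+s'+\xi(u)$. If $A$ counts its core arrivals, its core workload at time $u$ is at most
$$h+s'+\xi(u)+\sup_{z\le u}\Big(\frac hbA[z,u]-\Big(1-\frac\sigma4\Big)(u-z)\Big).$$
The same bound holds for the other core vehicles. By (1), the expected number of core demands is at most $C(1+\mathbb E\xi(u))$. Lemma 5.2 with $t=\infty$ now gives $\bar T^*\le CG_K(\infty)$. ∎

### E. Discussion

For general $f$, the terms of (2) are values of control problems. If $f\le\Lambda w_j4^{-j}$ on every annulus, Lemma 3.2 makes the recursion explicit up to constants:
$$G_k(t)\asymp1+\sum_j\min\{w_jt,\ y_j,\ y_j^{2/3}\},\qquad y_j=w_j2^jG_{k-1}(2^j). \tag{11}$$
The three terms correspond to leaving an annulus to the vehicle being relieved, serving its demands singly, and batching them in strips. The exponent $2/3$ has the same origin as in the spatially biased heavy-load bound of [4].

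## VI. POWER-LAW TAILS

For $\alpha\ge1$, define
$$\gamma_0=1,\qquad\gamma_{k+1}=\frac{2(\gamma_k+1-\alpha)_+}{2\gamma_k+2+\alpha}. \tag{12}$$
The right side is nondecreasing in $\gamma_k$ and nonincreasing in $\alpha$. Hence $\gamma_k(\alpha)$ is continuous and nonincreasing, and the equation $\gamma_k(\alpha)=\alpha-1$ has a unique root $\alpha_k\in(1,2]$. The roots decrease with $k$, and
$$\alpha_0=2,\qquad\alpha_1=\tfrac12(\sqrt{57}-5)\approx1.275,\qquad\alpha_2\approx1.119,\qquad\alpha_3\approx1.061.$$

*Theorem 6.1 (Reserve for power laws):* Let $\alpha>1$.

(i) If $f(x)\asymp\|x\|^{-2-\alpha}$ as $\|x\|\to\infty$, then $k^*(f)=\min\{k:\alpha>\alpha_k\}$.

(ii) If $\mathbb P[\|X\|>z]=O(z^{-\alpha})$ and $\alpha>\alpha_k$, then $k^*(f)\le k$.

(iii) $\alpha_k-1\asymp(2/3)^k$.

*Proof:* In (i), $w_j\asymp2^{-\alpha j}$ for large $j$, and (11) applies. Suppose that $G_k(t)\asymp t^{\gamma_k}$ for $t\ge1$, as it does for $k=0$. Then $\mathbb E[\|X\|G_k(\|X\|)]$ is finite exactly when $\gamma_k<\alpha-1$, that is, when $\alpha>\alpha_k$.

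If $\gamma_k>\alpha-1$, put $\beta=\frac23(\gamma_k+1-\alpha)$. Then
$$G_{k+1}(t)\asymp\sum_j\min\{2^{-\alpha j}t,\,2^{\beta j}\}\asymp t^{\beta/(\alpha+\beta)}=t^{\gamma_{k+1}},$$
and the induction continues. If $\gamma_k=\alpha-1$, then $G_{k+1}(t)\asymp\log(2+t)$, so $k^*=k+1$. This proves (i).

The same computation, using only the upper bounds of Lemma 3.2(i), proves (ii). Its constants depend only on $k$ and the tail bound.

For (iii), let $\alpha=\alpha_k=1+\varepsilon$. By (12), $\gamma_i\le(2/3)^i$, so $\varepsilon=\gamma_k\le(2/3)^k$. For $i<k$ we have $\gamma_i\ge\varepsilon$, and (12) gives
$$\gamma_i+2\varepsilon\le\tfrac32(1+\gamma_i)(\gamma_{i+1}+2\varepsilon).$$
Iterating, and using $\prod_i(1+\gamma_i)\le e^3$, we obtain $1\le3e^3(3/2)^k\varepsilon$. ∎

*Remark 6.2:* For an FCFS queue with $k$ spare servers, the corresponding threshold for the tail exponent of the job size is $1+1/(k+1)$ [8]. An exponent $1+\varepsilon$ thus requires about $1/\varepsilon$ spare servers there, but only $\log_{3/2}(1/\varepsilon)+O(1)$ spare vehicles here.

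## VII. PARTITIONING POLICIES

### A. Stability

*Theorem 7.1:* For every $m$ and every $\varrho\in(0,1)$, a stable partitioning policy exists if and only if $\mathbb E\|X\|^2<\infty$.

*Proof:* Each territory of positive mass is a one-vehicle system. If $\mathbb E\|X\|^2=\infty$, the demand distribution of some territory has an infinite second moment. Its reserve is then at least $1$, and it is unstable by Theorem 3.3.

If $\mathbb E\|X\|^2<\infty$, cut $\mathcal Q$ into $m$ wedges of equal mass with apex at the origin. Each has load $\varrho<1$ and reserve $0$, so Theorem 3.3 gives a stable policy for it. ∎

For example, let $f(x)\propto(1+\|x\|)^{-7/2}$. A cooperating fleet sustains every load $a<m-1$, while a partitioned fleet of any size sustains no positive load.

### B. Bounded Environments

We return to the setting of [1], where $\mathcal Q$ is bounded and convex.

*Theorem 7.2 (Loss from partitioning):* Fix $m\ge2$, $\lambda$, $v$ and the service time distribution.

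(i) If $\varrho>1-1/m$, then for every $r$ there is $C$ such that $\bar T_{\rm part}\le C\,\bar T^*$ for all $(\mathcal Q,f)$ with core radius $r$.

(ii) If $\varrho<1-1/m$, there are positive densities on the discs of radius $D$, with a common core radius, such that $\bar T^*=O(1)$ and $\bar T_{\rm part}\to\infty$ as $D\to\infty$.

(iii) If $\varrho<1-1/m$, there are positive densities on the discs of radius $D$ such that $\bar T^*=O(1)$ and $\bar T_{\rm part}\ge cD^{2/5}$ as $D\to\infty$.

Parts (ii) and (iii) hold even for deterministic service times. Their proofs use one more lemma.

*Lemma 7.3:* Let $j\ge1$. Suppose a single vehicle must serve demands that arrive at rate $\mu$ within distance $2^{j-1}$ of the origin. Suppose it must also serve demands that arrive in $A_j$ at rate $w$, with intensity at most $\Lambda w4^{-j}$. Then its mean backlog $\bar N$ satisfies
$$\bar N\ge c\min\{y,y^{2/3}\}-w2^j/v,\qquad y=\mu w4^j,$$
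where $c$ depends only on $\Lambda$ and $v$.

*Proof:* Consider a window of radius at least $\frac45 2^j$. It lasts at least $2^j/(5v)$, and the vehicle stays outside the inner disc throughout. The inner demands that arrive in the window therefore contribute at least $p=\mu4^j/(50v^2)$ to the expected integral of the backlog.

By (5), every trip of the induced rule comes from such a window. Hence $c_j(p,\infty)\le2\bar N+w2^j/v$, and Lemma 3.2(ii) applies. ∎

*Proof of Theorem 7.2(i):* Here (4) gives $\bar T^*\ge cG_1(\infty)$. Use $m$ wedges of equal mass. The conditional density in each wedge is at most $mf$. We may assume that $\eta$ was chosen so small that $r$ is also a core radius for each of these one-vehicle systems.

Thinning the arrivals cannot increase $c_j$, since a rule can add fictitious demands. Multiplying the intensity by $m$ is a change of time scale, which turns $c_j(p,\infty)$ into $c_j(mp,\infty)\le mc_j(p,\infty)$. So the value of $G_1(\infty)$ for each wedge is at most $m$ times its value for $f$. Apply the upper bound of (4) to each wedge. ∎

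*Proof of Theorem 7.2(ii):* Let $f\propto(1+\|x\|)^{-7/2}$ on the disc. The tail is $O(z^{-3/2})$ uniformly in $D$, so there is a common core radius. Since $3/2>\alpha_1$, the proof of Theorem 6.1(ii) bounds $G_2(\infty)$ uniformly in $D$. Since $\lceil m-a\rceil\ge2$, we get $\bar T^*=O(1)$.

Let $j_i=4^iJ$ for $0\le i\le m$, where $J$ is the largest integer such that $A_{j_m}$ lies in the disc. In each of these $m+1$ annuli, some vehicle owns at least a fraction $1/m$ of the mass. One vehicle does so in two of them, say with indices $j'\le j/4$. Lemma 7.3 applies to it with bounded $\Lambda$, bounded $w2^j$, and
$$y\ge c\,2^{-3j'/2}\,2^{j/2}\ge c\,2^{j/8}.$$
This tends to infinity with $D$. ∎

*Proof of Theorem 7.2(iii):* Let $L=D^{2/5}$ and $w=1/(DL)$, and fix $\tilde s\in(a,m-1)$. Spread mass $w$ uniformly over the disc, and call these *background* demands. Divide the remaining mass equally among $m$ small discs, the *sites*, centered at equally spaced points on the circle of radius $L$. A demand inside a site is labelled as background with the appropriate probability.

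We plan for service times $(a+\tilde s)/2$ and use Lemma 5.3. Take the sites so small that a round trip from the center of a site, with one service, fits in time $\tilde s$.

*Lower bound for partitions.* Each site has a vehicle that owns at least a fraction $1/m$ of it. Suppose one vehicle does so for two sites. At every time it is at distance at least $cL$ from one of them, and its demands there accumulate for a time of order $L$. Its mean backlog is then at least $cL$.

Otherwise every vehicle owns such a fraction of some site. Choose $j$ with $D/2<2^{j+1}\le D$. Some vehicle also owns a fraction $1/m$ of the background in $A_j$. Lemma 7.3 applies with $y\asymp wD^2=D^{3/5}$, and gives a backlog of at least $cD^{2/5}$.

*A cooperative plan.* Vehicle $i$ is based at site $i$ and serves its jobs FCFS. Each demand at its site is a job of length $\tilde s$. Define $\varepsilon$ by $\tilde s/(m-1)=1-3\varepsilon$, and let $\theta=4L/(v\varepsilon)$. Divide time into periods of length $DL/2$. Each period begins with a *relief phase*, whose length $H$ is the least multiple of $\theta$ above $4D/v+\tilde s$.

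At the start of the phase, vehicle $m$ receives a job of length $H$. In this job it serves the oldest unassigned background demand, if there is one. The demands that arrive at site $m$ during the phase are assigned uniformly at random to the other vehicles. After each interval of length $\theta$ in the phase, each of those vehicles receives a *relief job*: a round trip to site $m$ to serve its share.

On average $1/2$ background demand arrives per period and one can be served, so the mean background backlog is $O(1)$. The workload of vehicle $m$ is the same just before a phase and at its end. Its own site demands therefore see a stable M/D/1 queue.

For any other vehicle, the work received in $[z,u]$ is at most
$$\tilde sA[z-\theta,u]+4L/v+\varepsilon(u-z),$$
where $A$ is a Poisson process of rate $1/(m-1)$. If the interval contains no relief job, the work is at most $\tilde sA[z,u]$. Let $g(u)$ be the time since the last relief job was received. The workload at time $u$ is then at most
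$$\sup_{z\le u}\big(\tilde sA[z,u]-(1-2\varepsilon)(u-z)\big)+\big(\theta+4L/v-\varepsilon g(u)\big)_+ .$$
The first term has bounded mean by (1). The second has time average $O\big((H+L)L/(DL)\big)=O(1)$. The same estimate covers the demands that are waiting to be put in a relief job. Hence $\bar T^*=O(1)$. ∎

## VIII. CONCLUSION

We determined the capacity of the $m$-DTRP for every demand density on the plane. Distant demands cost a whole number of vehicles, and fixed territories cannot put those vehicles to their proper use, which is to relieve one another. Table I summarizes the power-law case.

**TABLE I.** Supremum of the sustainable loads $a$ when $f(x)\asymp\|x\|^{-2-\alpha}$. Negative entries are read as $0$.

| Tail exponent | All policies | Partitioning policies |
|---|---|---|
| $\alpha>2$ | $m$ | $m$ |
| $\frac12(\sqrt{57}-5)<\alpha\le2$ | $m-1$ | $0$ |
| $\alpha_k<\alpha\le\alpha_{k-1}$ | $m-k$ | $0$ |
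| $0<\alpha\le1$ | $0$ | $0$ |

Several questions remain open. Theorem 3.3 does not decide the single load $a=m-k^*(f)$. We do not know whether the constant in Theorem 7.2(i) can be made independent of the core radius, or whether $2/5$ is the largest possible exponent in Theorem 7.2(iii). Finally, the Nested Relief policy is centralized and uses $f$ and the load. A version that is distributed and adaptive in the sense of [1] remains to be found.
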